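# Exact Inference With Programmed Modulations and Permutations: The Capacity of a Row-Mixing Image Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract—** The compressive imager of Benjilali, Guicquero, Jacques and Sicard changes the signs of the pixels, permutes each row, sums the rows, and applies a linear readout. Its signs and permutations are pseudo-random. We ask which full-resolution linear classifiers it evaluates *exactly* when they are programmed instead. We work in the noiseless model, with $n$ columns and arbitrary row permutations. For a fixed number $s\ge3$ of snapshots and a fixed number of integer-weight classifiers, we show that the capacity is $(s-1)\log_2 n+O(\log\log n)$ weight bits per pixel as $n\to\infty$. It is attained by an explicit readout that depends only on the ranges of the weights. When the number of rows is at least proportional to $n$, training the readout cannot improve the leading term. The law fails for two snapshots: a fixed readout then supports the weights $0,\dots,Q$ only if $Q<5\sqrt n$, whereas three snapshots reach $Q=n^{2-o(1)}$. A separate non-asymptotic scheme evaluates any single 8-bit linear classifier on a VGA image in three snapshots.

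**Index Terms—** Compressive image sensor, embedded inference, signed permutations, permutation training, ramp secret sharing, absorption.

## I. INTRODUCTION

An image sensor that makes decisions on chip need not digitize every pixel. In the architecture of [1], the pixels of each row receive signs, pass through a permutation network, and are accumulated in the column converters. One pass over the array, called a snapshot, yields one number per column. A digital processor then applies a classifier trained on these numbers.

In [1], the signs and permutations serve only as a source of randomness. Yet they also decide which stored coefficient multiplies each pixel. This suggests leaving the coefficients untouched and writing the classifier into the permutations. How many snapshots are then needed to reproduce an arbitrary full-resolution classifier?

The difficulty is specific to this architecture. Each row is routed by a bijection, so it must use every coefficient exactly once, whatever weights it is meant to carry. We show that, from three snapshots on, this constraint asymptotically costs exactly one snapshot.

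### A. Mathematical Concepts Related to the Sensor

Let $(u_{ji})\in\mathbb R^{n_r\times n}$ be the image. The number $n$ of columns is denoted $n_c$ in [1]. Throughout, $\log$ is in base 2.

In snapshot $l\in[s]$, pixel $(j,i)$ is multiplied by $\varphi^{(l)}_{ji}\in\{\pm1\}$ and sent to column $\pi_j^{(l)}(i)$, where $\pi_j^{(l)}$ is a permutation of $[n]$. Up to normalization, the sensing matrix $\mathbf\Phi$ of [1, Eq. (4)] produces

$$y^{(l)}_a=\sum_{(j,i):\ \pi_j^{(l)}(i)=a}\varphi^{(l)}_{ji}u_{ji},\qquad a\in[n].\tag{1}$$

We call the signs and permutations the *routing*. A *readout* is a family of vectors $z_a^{(l)}\in\mathbb R^C$. It produces the $C$ scores $\sum_{l,a}y_a^{(l)}z_a^{(l)}$. Biases are added afterwards and play no role here.

A family of $C$ full-resolution linear classifiers is described by a *template* $(t_{ji})$ with $t_{ji}\in\mathbb R^C$. Its scores are $\sum_{j,i}u_{ji}t_{ji}$. The two computations agree on all images if and only if

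$$t_{ji}=\sum_{l=1}^s\varphi^{(l)}_{ji}\,z^{(l)}_{\pi_j^{(l)}(i)}\qquad\text{for all }j,i.\tag{2}$$

*Definition 1:* A finite set $\mathcal A\subset\mathbb R^C$ is **$s$-programmable** if there is one readout such that every template with entries in $\mathcal A$ satisfies (2) for some routing.

Rows are routed separately, so this property does not depend on $n_r$. For $C=1$, it says that every vector of $\mathcal A^n$ is a sum of signed permutations of $s$ fixed vectors.

*Definition 2:* The set $\mathcal A$ is **$s$-trainable** if every template with entries in $\mathcal A$ satisfies (2) for some routing and some readout, both of which may depend on the template.

A *box* is a product $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_C$ of nonempty finite intervals of integers. A template with entries in $\mathcal A$ carries $\log|\mathcal A|$ weight bits per pixel.

### B. Inference With a Restricted Routing

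Suppose that $|\mathcal A|\ge2$. If the routing is chosen before the template, at random or otherwise, exact inference requires $s\ge n_r$, even with a trained readout. Indeed, comparing templates that differ at one pixel shows that the row space of $\mathbf\Phi$ must contain every canonical vector.

For a fixed readout, neither half of the routing does well alone. With frozen permutations, a pixel has at most $2^s$ possible weights. Without modulations, the row sum $\sum_it_{ji}$ is determined by the readout, so even two weight values are impossible.

### C. Related Prior Works

Sensing patterns have been learned for classification in, *e.g.*, [2], [3], without the bijection constraint. Permuting fixed weights has been proposed as a way to train networks [4], and universal approximation of univariate continuous functions is proved in [5]. That proof must also neutralize unused weights, but it concerns approximation by increasingly wide networks. The signed permutations of a single vector form a classical permutation code [6], [7].

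The closest mathematical result is M. Hall's theorem [8]: in an abelian group of order $n$, every zero-sum sequence of length $n$ is a difference of two enumerations of the group. Later work on sums of bijections includes asymptotic counts [9] and the random Hall–Paige theorem [10]. These results take place in a finite group. Hall's theorem spends two permutations on $n$ values, and Section V uses one further snapshot to lift it to the integers. Our main theorem gets $n^{2-o(1)}$ values from the same three snapshots.

Over the integers, recognizing sums of two permutations is NP-hard [11]. Sums of an unrestricted number of permuted vectors are studied in [12]. Joint mixability [13] asks when variables with given laws can have a constant sum. Vector balancing with permutations [14] makes a sum small, using one sign per vector. We know of no earlier determination of how large a grid $s$ signed permutations can cover.

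Our proof borrows three ideas. Masking $s-1$ words with one common random word is the simplest ramp secret sharing scheme [15]. Reserving a flexible structure to complete an almost exact solution is the absorption method [16]. Prescribed degrees are obtained from Hakimi's orientation theorem [17].

### D. Contributions

The results concern the noiseless model (1), with all permutations available.

1. **A construction:** for fixed $s\ge3$ and $C$, and large $n$, every box of size at most $n^{s-1}/(\log n)^{10s^2C}$ is $s$-programmable (Sections II-A, III and IV).
2. **A converse:** the exponent $s-1$ is optimal. It remains optimal for trained readouts when $n_r$ is at least proportional to $n$ (Section II-B).
3. **A threshold at three snapshots:** if $\{0,\dots,Q\}$ is 2-programmable, then $Q<5\sqrt n$ (Section II-C).
4. **A scheme for every sensor size:** three snapshots support at least $n/2$ weight levels for one classifier (Section V-A).

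## II. CAPACITY OF THE SENSING SCHEME

### A. Achievable Weight Ranges

***Theorem 1:*** *Fix $s\ge3$ and $C\ge1$. For all sufficiently large $n$, every box $\mathcal A\subset\mathbb Z^C$ with*

$$|\mathcal A|\le\frac{n^{s-1}}{(\log n)^{10s^2C}}\tag{3}$$

*is $s$-programmable. The readout is explicit, only one snapshot uses negative signs, and the routing of a row can be found in expected polynomial time.*

Only the size of the box matters, so the bits can be divided freely among the classifiers. The proof occupies Sections III and IV.

### B. Upper Bounds

***Theorem 2:***

*(a) Every $s$-programmable set satisfies $|\mathcal A|\le2(2n)^{s-1}$.*

*(b) Fix $s\ge1$ and $\theta>0$. If $n_r\ge\theta n$ and $n$ is sufficiently large, every $s$-trainable box satisfies $|\mathcal A|=O(n^{s-1}\log^2n)$. The constant depends only on $s$ and $\theta$.*

*Proof:* (a) Realize a row whose entries all equal $t\in\mathcal A$. Some pixel of the row goes to column 1 in snapshot 1. By (2),

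$$t=\pm z_1^{(1)}\pm z^{(2)}_{a_2}\pm\dots\pm z_{a_s}^{(s)}.$$

There are at most $2(2n)^{s-1}$ such sums.

(b) We may keep only $\lceil\theta n\rceil$ rows. Let $r=\lceil\log n\rceil$, and cut each row into $r$ cells of at least $n/(2r)$ pixels. There are $R=r\lceil\theta n\rceil$ cells, and $|\mathcal A|^R$ templates that are constant on every cell.

Fix a realization of one such template. Put $h=\lfloor2r\ln R\rfloor+1$, and draw a list of $h$ output columns independently and uniformly. Snapshot 1 sends a given cell to at least $n/(2r)$ distinct columns. The list misses all of them with probability at most $e^{-h/(2r)}<1/R$. Hence some list receives a pixel from every cell.

Record this list and choose one such pixel in each cell. For each chosen pixel, record the place in the list of its first output column, its $s-1$ other output columns, and its $s$ signs. The number of possible records is at most $n^h\big(2h(2n)^{s-1}\big)^R$.

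Given the record, (2) expresses the $c$th coordinates of the $R$ cell values as fixed linear functions of $sn$ readout coefficients. They therefore lie in a fixed subspace of dimension at most $sn$. This subspace projects injectively onto some set of at most $sn$ coordinates, so it contains at most $|\mathcal A_c|^{sn}$ points of $\mathcal A_c^R$. Multiplying over $c$ gives

$$|\mathcal A|^{R-sn}\le n^h\big(2h(2n)^{s-1}\big)^R.$$

We have $h=O(\log^2n)$, $sn/R=O(1/\log n)$ and $(h\log n)/R=o(1)$. Taking logarithms yields $\log|\mathcal A|\le\log(hn^{s-1})+O(1)$. ∎

### C. Two Snapshots

The hypothesis $s\ge3$ cannot be removed from Theorem 1.

***Theorem 3:*** *If $\{0,1,\dots,Q\}\subset\mathbb R$ is 2-programmable, then $Q<5\sqrt n$.*

*Proof:* Assume $Q\ge1$. The zero row shows that $z^{(1)}$ and $z^{(2)}$ have the same multiset of absolute values. Let $Z$ be the multiset of the $2n$ numbers $\pm z_a^{(1)}$.

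For $t\in[Q]$, realize the constant row as $t=x_i+(t-x_i)$, where $x_i$ comes from snapshot 1. Both multisets $\{\pm x_i\}$ and $\{\pm(t-x_i)\}$ equal $Z$. Two copies of $Z$ are thus partitioned into pairs of difference $t$, namely

$$\{x_i-t,\ x_i\}\quad\text{and}\quad\{-x_i,\ t-x_i\},\qquad i\in[n].\tag{4}$$

Join two distinct values of $Z$ when their distance belongs to $[Q]$, and let $S$ be a connected component. After a translation, $S\subset\mathbb Z$ has minimum $0$ and maximum $D$. Let $\nu(p)$ be the multiplicity of $p\in S$.

Every pair in (4) lies inside $S$ or outside it. The polynomial $\sum_{p\in S}\nu(p)X^p$ is therefore divisible by $1+X^t$, and it vanishes at all primitive $2t$th roots of unity, for every $t\le Q$. Writing $\phi$ for Euler's function, we get

$$D\ge\sum_{t\le Q}\phi(2t)\ge\sum_{t\le Q}\phi(t)\ge\frac{Q^2}{2}\Big(1-\sum_{p\text{ prime}}p^{-2}\Big)>\frac{Q^2}{4}.$$

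The third inequality follows by counting coprime pairs in $[Q]^2$.

On the other hand, $S$ is dense. For $p\in S$ and $t\in[Q]$, one of $p\pm t$ lies in $S$ by (4). So $[p-Q,p+Q]$ contains more than $Q$ points of $S$. By connectivity, consecutive points of $S$ are at most $Q$ apart.

Put $p_0=0$, and let $p_{j+1}$ be the least point of $S$ above $p_j+2Q$, as long as one exists. Then $p_{j+1}\le p_j+3Q$. If the last point is $p_J$, we have $D<3Q(J+1)$. The intervals $[p_j-Q,p_j+Q]$ are disjoint, so

$$2n\ge|S|>Q(J+1)>D/3.$$

Thus $Q^2<24n$. ∎

## III. FROM RANDOM SHARES TO EXACT PERMUTATIONS

### A. Sharings

Suppose that each pixel splits its weight into $s$ random shares whose individual laws do not depend on the weight. The histogram of the $l$th shares is then nearly the same for every row, which makes it a candidate for the $l$th readout.

With finitely many share values, such a splitting cannot always be exact, since taking expectations would force the weight to be constant. We therefore allow a rare defect. This section shows how to remove both the defects and the fluctuations of the histograms.

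*Definition 3:* Let $L,G\ge1$ and $\eta=1/(128GL)$. An **$(L,G)$-sharing** of $\mathcal A$ consists of:

- label sets $\Lambda_l=\{0,1\}^{d_l}$ for $l\in[s]$, with $d_l\ge1$ and $|\Lambda_1|=|\Lambda_2|=N$;
- maps $v_l:\Lambda_l\to\mathbb R^C$ with $v_2(\bar\lambda)=-v_2(\lambda)$, where the bar complements all bits;
- a set $\Gamma\subset\mathbb R^C$ of at most $G$ vectors;
- for each $t\in\mathcal A$, a random tuple $(\lambda_1,\dots,\lambda_s)\in\prod_l\Lambda_l$.

The *defect* of a tuple is $\delta=t-\sum_lv_l(\lambda_l)$. For every $t\in\mathcal A$, we require the following.

**(S1)** Each $\lambda_l$ is uniform on $\Lambda_l$.

**(S2)** The defect lies in $\Gamma$, and it stays in $\Gamma$ if any one bit of any one label is flipped.

**(S3)** $\mathbb P(\delta\ne0\mid\lambda_1)\le\eta$ and $\mathbb P(\delta\ne0\mid\lambda_2)\le\eta$.

**(S4)** For all $X_1\subset\Lambda_1$ and $X_2\subset\Lambda_2$ with $|X_1|+|X_2|\le N$,

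$$\mathbb P\big(\mathbf 1_{X_1}(\lambda_1)\ne\mathbf 1_{X_2}(\lambda_2)\big)\ge\frac{|X_1|+|X_2|}{2NL}.$$

### B. Exact Routing

***Lemma 1:*** *Let $s,n\ge2$. If $\mathcal A$ has an $(L,G)$-sharing with*

$$n\ge2^{10}s^2\eta^{-2}(\log n)^3\max_l|\Lambda_l|,\tag{5}$$

*then $\mathcal A$ is $s$-programmable, with negative signs only in snapshot 2.*

*Proof:* Set $\Gamma^*=\Gamma\setminus\{0\}$ and

$$K_l=\frac n{|\Lambda_l|},\quad K=\frac nN,\quad k=\Big\lfloor\frac K{4G}\Big\rfloor,\quad\rho=\frac\eta{s+1},\quad\sigma=\frac\rho{4\log n}.$$

Since $\sigma\ge\eta/(6s\log n)$, condition (5) gives

$$\sigma K_l\ge\sigma^2K_l\ge28\log n.\tag{6}$$

We also have $\sigma\le\eta/4$, $d_l\le\log n$ and $s,G\le n$.

*1) The readout.* Fix integers $\mu_l(\lambda)\in\{\lfloor K_l\rfloor,\lceil K_l\rceil\}$ with $\sum_\lambda\mu_l(\lambda)=n$. Give the label $\lambda$ to $\mu_l(\lambda)$ of the output columns of snapshot $l$.

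For $l\in\{1,2\}$, each label $\lambda$ and each $\gamma\in\Gamma^*$, give $k$ of these columns the coefficient $v_l(\lambda)+\gamma/2$. We call them *$\gamma$-tagged*. There is room for them because $k|\Gamma^*|\le K/4$. Every other column, in every snapshot, is *plain* and has coefficient $v_l(\lambda)$.

This readout does not depend on the template. Now fix a row $t_1,\dots,t_n\in\mathcal A$.

*2) A random draw.* Independently, each pixel draws a tuple from the sharing of its weight. It also draws, independently of its tuple, at most one role:

- *$l$-balancer*, with probability $\rho$ for each $l\in[s]$;
- *$\gamma$-absorber*, with probability $1/(2G)$ for each $\gamma\in\Gamma^*$.

An $l$-balancer obtains an *alternative* label $\lambda_l'$ by flipping a uniformly chosen bit of $\lambda_l$. A pixel is *exposed* if it is a balancer or has a nonzero defect.

Let $B_l$ be the multigraph on $\Lambda_l$ with an edge $\{\lambda_l,\lambda_l'\}$ for each $l$-balancer. Let $H_\gamma$ be the bipartite multigraph on $\Lambda_1\sqcup\Lambda_2$ with an edge $\{\lambda_1,\bar\lambda_2\}$ for each $\gamma$-absorber of zero defect.

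*3) Concentration.* Consider three families of counts.

- $Y_l(\lambda)$ is $\frac12\deg_{B_l}(\lambda)$ plus the number of pixels, other than $l$-balancers, whose $l$th label is $\lambda$. By (S1), its mean is $K_l$.
- For $l\in\{1,2\}$, $E_l(\lambda)$ counts the exposed pixels whose drawn or alternative $l$th label is $\lambda$. By (S1) and (S3), its mean is at most $(\eta+s\rho+\rho)K=2\eta K$.
- Each degree in $H_\gamma$ has mean between $(1-\eta)K/(2G)$ and $K/(2G)$, again by (S1) and (S3).

Each count is a sum of independent $[0,1]$-valued variables. By (6) and (14), it differs from its mean by more than $\sigma K_l$ (respectively $\sigma K$) with probability at most $2n^{-9}$. There are at most $5n^2$ counts.

We next consider cuts. The edge of an $l$-balancer is a uniform edge of the cube $\Lambda_l$. For $|X|\le|\Lambda_l|/2$, the cube inequality of the Appendix shows that the expected number of edges of $B_l$ leaving $X$ is at least

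$$\rho n\,\frac{2|X|}{d_l|\Lambda_l|}\ge8\sigma K_l|X|.$$

For a set $X$ of at most $N$ vertices of $H_\gamma$, apply (S4) with the labels in $X\cap\Lambda_2$ complemented. Then use (S3) to discard tuples with a nonzero defect and an endpoint in $X$. The expected number of edges leaving $X$ is at least

$$\frac n{2G}\Big(\frac{|X|}{2NL}-\frac{\eta|X|}N\Big)\ge\frac{K|X|}{8GL}=16\eta K|X|.$$

By (6) and (15), a given cut falls below half its mean with probability at most $n^{-28|X|}$. There are at most $2n$ graphs, each with at most $(2n)^j$ vertex sets of size $j$. By the union bound, the following hold together with probability at least $1/2$:

- $B_l$ has expansion $4\sigma K_l$ and $H_\gamma$ has expansion $8\eta K$, in the sense of the Appendix;
- for all labels and vertices,

$$|Y_l(\lambda)-\mu_l(\lambda)|\le2\sigma K_l,\qquad E_l(\lambda)\le3\eta K,\tag{7}$$

$$\big|k-\tfrac12\deg_{H_\gamma}(\lambda)\big|\le1+\frac{\eta K}{4G}+\frac{\sigma K}2\le\eta K.\tag{8}$$

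Fix such an outcome.

*4) Balancing the labels.* For each $l$, put

$$f(\lambda)=\mu_l(\lambda)-Y_l(\lambda)+\tfrac12\deg_{B_l}(\lambda).$$

This function is integer-valued, and its sum is the number of edges of $B_l$. By (7) and Lemma 3 in the Appendix, $B_l$ has an orientation with in-degrees $f$. Each $l$-balancer adopts the head of its edge as its $l$th label.

Exactly $\mu_l(\lambda)$ pixels now have $l$th label $\lambda$, for every $l$ and $\lambda$. Each pixel has changed at most one bit, so its defect lies in $\Gamma$ by (S2). Only exposed pixels can have a nonzero defect. From now on, labels and defects refer to these final values.

*5) Absorbing the defects.* Fix $\gamma\in\Gamma^*$. Send each pixel of defect $\gamma$ to $\gamma$-tagged columns labelled $\lambda_1$ and $\lambda_2$, with positive signs. From the first two snapshots it receives

$$v_1(\lambda_1)+v_2(\lambda_2)+\gamma,$$

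which corrects its defect.

For a vertex $\lambda$ of $\Lambda_1\sqcup\Lambda_2$, let $r(\lambda)$ be $k$ minus the number of $\gamma$-tagged columns requested at $\lambda$. The sums of $r$ over the two sides are equal. By (7) and (8),

$$\big|r(\lambda)-\tfrac12\deg_{H_\gamma}(\lambda)\big|\le4\eta K.$$

Apply Lemma 3 to $H_\gamma$, with in-degrees $r$ on $\Lambda_1$ and $\deg_{H_\gamma}-r$ on $\Lambda_2$. The edges directed towards $\Lambda_1$ form a subgraph with degree exactly $r(\lambda)$ at every vertex. In particular $r\ge0$, so all the requests can be met.

Each edge of this subgraph is an absorber of zero defect. In snapshot 1, send it to a $\gamma$-tagged column labelled $\lambda_1$, with sign $+$. In snapshot 2, send it to a $\gamma$-tagged column labelled $\bar\lambda_2$, with sign $-$. It receives

$$\big(v_1(\lambda_1)+\gamma/2\big)-\big(v_2(\bar\lambda_2)+\gamma/2\big)=v_1(\lambda_1)+v_2(\lambda_2).$$

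Different values of $\gamma$ involve disjoint sets of pixels. Every tagged column has now been used exactly once.

*6) The plain columns.* In a snapshot $l\ne2$, each label has as many unassigned pixels as plain columns. Match them with positive signs.

In snapshot 2, the same equality holds for each pair $\{\lambda,\bar\lambda\}$, because every assignment so far stayed within such a pair. Match within the pair, with sign $+$ when the labels agree and sign $-$ otherwise.

Every snapshot is now a bijection, and every pixel receives exactly its weight. ∎

## IV. PROPOSED SHARING

We write the weight as $s-1$ binary words and mask them all with one random word. The masking is modular, whereas (2) is an identity over the reals, so the carries must be hidden as well.

### A. Hiding a Carry

***Lemma 2:*** *Let $M\ge2$, $I=\{0,\dots,M-1\}$ and*

$$\mathcal D=\big\{(\lceil j/2\rceil,\lfloor j/2\rfloor):\ M-1\le j\le2M-2\big\}.$$

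*There is a bijection $F$ of $I^2$ such that $(\alpha',\beta')=F(\alpha,\beta)$ satisfies*

$$\alpha'+\beta'=\alpha+\beta+1-M\,\mathbf 1_{\mathcal D}(\alpha,\beta).\tag{9}$$

*Each row and each column of $I^2$ contains at most two points of $\mathcal D$.*

*Proof:* Call $\alpha+\beta$ the level of a point. It suffices to check that (9) sends to each level as many points as that level contains.

A level $j$ with $0\le j\le M-1$ has $j+1$ points. It receives the $j$ points of level $j-1$, and the point of $\mathcal D$ on level $j+M-1$.

A level $j$ with $M\le j\le2M-1$ has $2M-1-j$ points. It receives all but one of the $2M-j$ points of level $j-1$.

The last assertion follows from the definition of $\mathcal D$. ∎

### B. Notations

In this section, $s\ge3$ and $C$ are fixed, and $\mathcal A$ is a box satisfying (3). Choose the parameters in the following order:

- $m=sC$;
- $L$ is the least power of two with $L\ge2\log n+1$;
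- $G=2^m(1+2s\log n+L^2)$ and $\eta=1/(128GL)$;
- $M$ is the least power of two with $M\ge2m/\eta$;
- $q=2^b$ is the largest power of two with $2^{10}s^2\eta^{-2}(\log n)^3\,qLM^{2m}\le n$.

Then $L=O(\log n)$, and both $1/\eta$ and $M$ are $O(\log^3n)$. Hence $q=\Omega\big(n/\log^{6m+10}n\big)$. Since $(s-1)(6sC+10)<10s^2C$, for large $n$ we have $b\ge1$ and

$$2^C|\mathcal A|\le q^{s-1}.\tag{10}$$

Let $t_0$ be the lowest corner of $\mathcal A$, let $b_c=\lceil\log|\mathcal A_c|\rceil$, and let $e_1,\dots,e_C$ be the canonical vectors. List the place values

$$e_1,2e_1,\dots,2^{b_1-1}e_1,\ \dots,\ e_C,2e_C,\dots,2^{b_C-1}e_C.$$

By (10), we can append zero vectors to bring the list to length $(s-1)b$. Cut it into blocks $(p_{l,0},\dots,p_{l,b-1})$ for $l=2,\dots,s$, and put $p_{l,b}=0$.

For $x\in\mathbb Z_q$ with binary digits $x[j]$, define $g_l(x)=\sum_{j<b}x[j]\,p_{l,j}$. Every $t\in\mathcal A$ can be written as

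$$t=t_0+\sum_{l=2}^sg_l(\tau_l),\qquad\tau_l\in\mathbb Z_q.$$

If $c_j\in\{0,1\}$ is the carry out of digit $j$ in the addition of $x$ and $x'$, then

$$g_l(x)+g_l(x')-g_l(x+x')=\sum_{j<b}c_j\,(2p_{l,j}-p_{l,j+1}).\tag{11}$$

The vector $2p_{l,j}-p_{l,j+1}$ is nonzero only when $p_{l,j}$ is the last place value of some coordinate within its block. Each block therefore gives at most $C$ nonzero vectors.

### C. Shares

Draw $x_1\in\mathbb Z_q$, $r\in\{0,\dots,L-1\}$ and $\alpha,\beta\in I^m$, independently and uniformly. With $\omega_r=2^r\bmod q$, set

$$x_2=(\tau_2+\omega_r)+x_1,\qquad x_l=\tau_l+x_1\quad(3\le l\le s).$$

These are $s$ additions in $\mathbb Z_q$. Applying (11) to each gives

$$t=t_0+\sum_{l=2}^s\big(g_l(x_l)-g_l(x_1)\big)-g_2(\omega_r)+\sum_{i=1}^m\kappa_iw_i.\tag{12}$$

Here $w_1,\dots,w_m$ are fixed vectors, some possibly zero, and the carries $\kappa_i\in\{0,1\}$ depend only on $(t,x_1,r)$.

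Put $(\alpha_i',\beta_i')=F(\alpha_i,\beta_i)$ if $\kappa_i=1$, and $(\alpha_i',\beta_i')=(\alpha_i,\beta_i)$ otherwise. The labels and their values are

$$\begin{aligned}
\lambda_1&=(x_1,\alpha), & v_1&=t_0+v_0-\sum_{l\ge2}g_l(x_1)-\sum_i\alpha_iw_i,\\
\lambda_2&=(x_2,\beta), & v_2&=g_2(x_2)-\sum_i\beta_iw_i-v_0,\\
\lambda_3&=(x_3,r,\alpha',\beta'), & v_3&=g_3(x_3)-g_2(\omega_r)+\sum_i(\alpha_i'+\beta_i')w_i,\\
\lambda_l&=x_l, & v_l&=g_l(x_l)\qquad(4\le l\le s).
\end{aligned}$$

The constant $v_0$ is chosen so that $v_2$ has mean zero on $\Lambda_2$. Binary expansions identify all label sets with cubes. The first two have $N=qM^m$ elements, and the largest has $qLM^{2m}$, so (5) holds. The map $v_2$ is affine in the bits and has mean zero, hence $v_2(\bar\lambda)=-v_2(\lambda)$.

### D. Proof of Theorem 1

We check the four conditions of Definition 3.

*(S1).* Uniformity is immediate for $l\ne3$. The pair $(x_3,r)$ is uniform and, for a given $t$, determines $(x_1,r)$ and hence the carries. Conditionally on this pair, $(\alpha',\beta')$ is the image of $(\alpha,\beta)$ under a bijection. Thus $\lambda_3$ is uniform too.

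*(S2).* By (9) and (12), the defect is

$$\delta=M\sum_{i=1}^m\kappa_i\,\mathbf 1_{\mathcal D}(\alpha_i,\beta_i)\,w_i.\tag{13}$$

It lies in a fixed set of at most $2^m$ vectors. Flipping a bit of $r$ changes it by one of at most $L^2$ vectors. Flipping any other bit changes it by plus or minus a vector that depends only on that bit, and there are at most $s\log n$ bits. A set $\Gamma$ of at most $G$ vectors therefore contains all the possibilities.

*(S3).* By (13), a nonzero defect requires $(\alpha_i,\beta_i)\in\mathcal D$ for some $i$. Given $\lambda_1$, the vector $\beta$ is uniform. Given $\lambda_2$, the vector $\alpha$ is uniform. In either case, Lemma 2 bounds the probability by $2m/M\le\eta$.

*(S4).* For $\omega\in\mathbb Z_q$, let

$$\varepsilon(\omega)=\mathbb P\big(\mathbf 1_{X_1}(x_1,\alpha)\ne\mathbf 1_{X_2}(x_1+\tau_2+\omega,\beta)\big).$$

The probability in (S4) is $P=\frac1L\sum_{r<L}\varepsilon(\omega_r)$. Take fresh uniform vectors $\tilde\alpha,\tilde\beta$, and consider the following path, which alternates between $\Lambda_1$ and $\Lambda_2$:

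$$(x_1,\alpha),\quad(x_1+\tau_2+\omega,\tilde\beta),\quad(x_1+\omega,\tilde\alpha),\quad(x_1+\tau_2+\omega+\omega',\beta).$$

If the indicators differ at its ends, they differ across one of its three steps. Hence

$$\varepsilon(\omega+\omega')\le\varepsilon(\omega)+\varepsilon(0)+\varepsilon(\omega').$$

Expand $\omega$ in binary. Since $\omega_r=0$ for $r\ge b$ and $L\ge2b+1$, every $\omega$ satisfies

$$\varepsilon(\omega)\le(b+1)\varepsilon(0)+\sum_{j<b}\varepsilon(2^j)\le LP.$$

Averaging over $\omega$ makes the two labels independent. With $\xi_l=|X_l|/N$ and $\xi=(\xi_1+\xi_2)/2\le1/2$, we obtain

$$LP\ge\xi_1(1-\xi_2)+\xi_2(1-\xi_1)\ge2\xi(1-\xi)\ge\xi.$$

This is (S4).

Lemma 1 now shows that $\mathcal A$ is $s$-programmable, with negative signs only in snapshot 2. Step 1 of its proof gives the readout explicitly. To route a row, repeat the random draw until all the required orientations exist. Each attempt succeeds with probability at least $1/2$, and each orientation is a bipartite matching problem. ∎

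## V. FINITE SIZES AND PERFORMANCE

### A. A Three-Snapshot Scheme

The constants in Theorem 1 put it far beyond present sensor widths. The following consequence of Hall's theorem has a smaller exponent but holds at every width.

***Proposition 1:*** *Any set of $n+1$ consecutive integers is 3-programmable if $n$ is odd. Any set of $n/2$ consecutive integers is 3-programmable if $n$ is even.*

*Proof:* Let $n$ be odd and $t_1,\dots,t_n\in\{0,\dots,n\}$. Complete $t_1,\dots,t_{n-1}$ to a zero-sum sequence in $\mathbb Z_n$. Hall's theorem gives bijections $\pi,\pi':[n]\to\mathbb Z_n$ with $\pi(i)-\pi'(i)\equiv t_i$ for $i<n$. Since 2 is invertible modulo $n$, adding a common constant to both bijections also ensures $\pi(n)+\pi'(n)\equiv t_n$.

Represent $\mathbb Z_n$ by the integers of absolute value at most $(n-1)/2$. Put $\epsilon_i=-1$ for $i<n$ and $\epsilon_n=1$. Then $t_i-\pi(i)-\epsilon_i\pi'(i)$ is a multiple of $n$ strictly between $-n$ and $2n$, so it equals $0$ or $n$. Thus

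$$t_i=\Big(\pi(i)+\frac n2\Big)+\epsilon_i\,\pi'(i)\pm\frac n2,$$

which has the form (2) with a fixed readout. The first snapshot uses only positive signs, so shifting its coefficients translates the interval of weights.

For even $n$, split the columns into two groups of odd sizes, each at least $n/2-1$, and treat the groups separately. ∎

For the VGA sensor of [1], $n=640$ gives 320 levels. Any one 8-bit linear classifier can therefore be evaluated exactly in three snapshots, against the 480 required by a routing fixed in advance. On a static scene, a balanced hierarchical SVM with 100 classes and 8-bit full-resolution weights needs at most 21 snapshots.

### B. Real Weights

***Corollary 1:*** *Fix $s\ge3$ and $C$. Consider the best entrywise error with which one fixed readout can approximate all templates with entries in $[-1,1]^C$. For large $n$, this error equals $n^{-(s-1)/C}$ up to a polylogarithmic factor.*

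*Proof:* For the upper bound, round to a uniform grid and apply Theorem 1 after scaling. For the lower bound, the proof of Theorem 2(a) shows that an error $\varepsilon$ requires $2(2n)^{s-1}$ cubes of side $2\varepsilon$ to cover $[-1,1]^C$. Comparing volumes gives the claim. ∎

### C. Resources

If $0\in\mathcal A$, the $c$th coordinate of every coefficient in Theorem 1 is $O(M2^{b_c})=O(|\mathcal A_c|\log^3n)$. The construction thus needs only polylogarithmically more dynamic range than the weights themselves.

A programmed routing must be stored, at a cost of about $s\log n$ bits per pixel. At capacity, this is a factor $s/(s-1)+o(1)$ above the information in the template. The memory saving of [1] is given up, as it must be by any scheme that reproduces every template exactly.

The permutation network must also have individually controlled switches, as in a full Beneš network [18]. The reduced circuit of [1], with one control bit per stage, realizes only a small part of the model (1).

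## VI. DISCUSSION AND CONCLUSION

For fixed $s\ge3$ and a fixed number of classifiers, the noiseless row-mixing sensor carries $(s-1)\log n+O(\log\log n)$ weight bits per pixel. Theorem 2 shows that the bijection constraint consumes one snapshot. Theorem 1 shows that this price is paid only once, because a single mask serves all the other snapshots and a single modulated snapshot restores exactness.

Three questions remain open here.

1. **Logarithmic factors:** is the largest programmable box of size $\Theta(n^{s-1})$ for $s\ge3$?
2. **Two snapshots:** Theorem 3 gives only an upper bound, and we do not know the true order of growth.
3. **Many classifiers:** our construction spends $O(\log\log n)$ bits on each carry, with constants depending on $s$ and $C$. It does not settle the regime of many classifiers with few bits each.

## APPENDIX

*Chernoff bounds* [19, Ch. 2]: Let $Y$ be a sum of independent $[0,1]$-valued variables with $\mathbb EY\le K$, and let $0<\sigma\le1$. Then

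$$\mathbb P(|Y-\mathbb EY|>\sigma K)\le2e^{-\sigma^2K/3},\tag{14}$$

$$\mathbb P(Y<\mathbb EY/2)\le e^{-\mathbb EY/8}.\tag{15}$$

*Cube inequality* [20]: If $X\subset\{0,1\}^d$ and $|X|\le2^{d-1}$, at least $|X|$ edges of the cube leave $X$.

*Hall's theorem* [8]: If $a_1,\dots,a_n\in\mathbb Z_n$ sum to zero, there are bijections $\pi,\pi':[n]\to\mathbb Z_n$ with $\pi(i)-\pi'(i)=a_i$ for all $i$.

*Orientations:* A loopless multigraph has *expansion $h$* if every set $X$ of at most half its vertices is joined to its complement by at least $h|X|$ edges. The following is a special case of [17].

***Lemma 3:*** *Let a loopless multigraph have expansion $h$. Let $f$ be an integer-valued function on its vertices whose sum is the number of edges, and suppose that $|f-\frac12\deg|\le h/2$ everywhere. Then some orientation has in-degrees $f$.*

*Proof:* The function $f-\frac12\deg$ has total sum zero. Its sum over a set $X$ is therefore at most $\frac h2\min(|X|,|X^c|)$ in absolute value. Writing $\partial X$ for the set of edges leaving $X$, we get

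$$\sum_{v\in X}f(v)\ge\frac12\sum_{v\in X}\deg(v)-\frac12|\partial X|.$$

The right-hand side is the number of edges inside $X$. In particular $f\ge0$. Make $f(v)$ copies of each vertex $v$. The inequality is the marriage condition for matching every edge to a copy of one of its endpoints. Since the totals agree, all copies are used. Direct each edge towards its matched endpoint. ∎
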